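\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\by}{\mathbf y}
\newcommand{\la}{\underline\alpha}
\newcommand{\ua}{\overline\alpha}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\title{\textbf{Minimax estimation of the damping factor of an SPDE in two space
dimensions when the correlation length of the noise falls below the mesh}}
\author{Claude}
\date{Autonomous unpublished manuscript}

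\begin{document}
\maketitle

\begin{abstract}
We study a linear parabolic SPDE on the unit square whose driving $Q$-Wiener process
has eigenvalues $(\pi^2|l|^2+\mu_0)^{-\alpha}$. It is observed on a regular grid with
$N$ times and $m\asymp N$ sites. The damping parameter $\alpha$ and the coefficients of
the operator lie in compact sets, and the volatility is unknown and unrestricted.
We show that the minimax root mean squared error for $\alpha$ over $\mu_0\le U$ has
exact order
\[
1\wedge\frac{(1+U/m)L}{\sqrt{mN\log L}},\qquad L=\log(16+U/m),
\]
and we construct an estimator which attains it without knowing $U$.
The parametric rate $1/\sqrt{mN}$ is thus attainable if and only if $U=\OO(N)$, and
uniform consistency is attainable if and only if $U=o(N^2\sqrt{\log\log N}/\log N)$.
Up to logarithms, $\alpha$ can be recovered until the correlation length
$\mu_0^{-1/2}$ reaches the \emph{square} of the spatial mesh.

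\begin{center}
\textbf{Keywords and phrases}
\end{center}
Aliasing, correlation length, damping factor, high frequency spatio-temporal data,
minimax lower bound, $Q$-Wiener process.
\end{abstract}

\section{Introduction}
Let $D=(0,1)^2$, and let $X$ solve the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
\dd X_t(y,z)
=\biggl\{\theta_2\biggl(\frac{\pd^2}{\pd y^2}+\frac{\pd^2}{\pd z^2}\biggr)
+\theta_1\frac{\pd}{\pd y}+\eta_1\frac{\pd}{\pd z}+\theta_0\biggr\}X_t(y,z)\dd t
+\sigma\dd W_t^Q(y,z)
\end{equation}
on $[0,1]\times D$, with $X_0=\xi$ and zero boundary values.
The covariance of the noise has eigenvalues $(\pi^2|l|^2+\mu_0)^{-\alpha}$,
$l\in\mathbb N^2$. The damping parameter $\alpha$ governs the spatial roughness of the
noise, and for large $\mu_0$ the correlation length of the noise is of order
$\mu_0^{-1/2}$. The parameters $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)$, $\sigma$,
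$\alpha$ and $\mu_0$ are all unknown.

For high frequency inference on parabolic SPDEs we refer to Bibinger and Trabs
\cite{BT}, Chong \cite{Chong}, Hildebrandt and Trabs \cite{HT} and Tonaki et al.\
\cite{TKU23}. Bossert \cite{Bossert} estimated a damping parameter from temporal
increments. Tonaki, Kaino and Uchida \cite{TKU24} compared triple increments on two
grids, and obtained the rate $1/\sqrt{mN}$ for $\alpha\in(0,2)$ from $N$ times and
$m\asymp N$ sites. They used this estimator to estimate the coefficients in
\cite{TKU25}, and treated small noise and $\alpha\in(0,3)$ in \cite{TKU26}.
The model of \cite{TKU24} admits every $\mu_0\in(-2\pi^2,\infty)$, but these three
papers keep $\mu_0$ fixed as the grid is refined. The mesh is then eventually much finer
than the correlation length. This is also the usual infill setting for the smoothness
of a Mat\'ern field, see for example \cite{KKM}. Lower bounds are known for the
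volatility and diffusivity in one space dimension \cite{HT} and for drift parameters
under measurement noise \cite{PR}. We know of no earlier bound, upper or lower, which
describes how the accuracy for $\alpha$ depends on the correlation length.

The purpose of this paper is to determine that dependence in the sampling regime
$m\asymp N$ of \cite{TKU24}. We let $\theta$ and $\alpha$ range over compact sets and
$\sigma$ over $(0,\infty)$. We prove a lower bound for all estimators and match it up
to a constant, logarithmic factors included. With $\delta=m^{-1/2}$ the spatial mesh,
the outcome is as follows.
\begin{itemize}
\item The rate $1/\sqrt{mN}$ cannot be improved. It remains attainable exactly as long
as the correlation length is at least of order $\delta$.
\item Below the mesh the rate deteriorates, but $\alpha$ can still be estimated.
Uniformly consistent estimators exist exactly as long as the correlation length is of
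larger order than $\delta^2(\log N)^{1/2}(\log\log N)^{-1/4}$.
\item Already for the heat equation, the estimator of \cite{TKU24} loses the parametric
rate as soon as $\mu_0\to\infty$. It tends to $0$ when the correlation length is
$o(\delta)$.
\end{itemize}
The second point rests on a feature of two space dimensions. The frequencies that the
grid does not resolve add a white noise to the data, and its variance reveals
$\log\mu_0-\psi(\alpha)$, where $\psi$ is the digamma function. The resolved frequencies
reveal $\alpha/\mu_0$. Together these give the strictly monotone function
$\log\alpha-\psi(\alpha)$.

Section \ref{sec2} states the lower bound and constructs the estimator.
Section \ref{sec3} contains two examples. One concerns the estimator of \cite{TKU24},
and the other shows that recovery far below the mesh depends on the parametric form of
the noise. All proofs are in Section \ref{sec4}.

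\section{Main results}\label{sec2}
\subsection{Setting and notation}
Write $-A_\theta$ for the differential operator in \eqref{spde}, and put
$\kappa=\theta_1/\theta_2$, $\eta=\eta_1/\theta_2$ and
$\gamma=-\theta_0/\theta_2+(\kappa^2+\eta^2)/4$. For $l\in\mathbb N^2$, $A_\theta$ has
the eigenpairs
\[
e_l(y,z)=2\sin(\pi l_1y)\sin(\pi l_2z)\ee^{-(\kappa y+\eta z)/2},\qquad
\lambda_l=\theta_2(\pi^2|l|^2+\gamma).
\]
The $e_l$ form an orthonormal basis of $L^2(D,\ee^{\kappa y+\eta z}\dd y\dd z)$.
With independent standard Wiener processes $w_l$, the driving process is
\begin{equation}\label{QW}
W^Q_t=\sum_l\mu_l^{-\alpha/2}e_lw_l(t),\qquad \mu_l=\pi^2|l|^2+\mu_0,
\end{equation}
and the mild solution is
\begin{equation}\label{mild}
X_t=\ee^{-tA_\theta}\xi
+\sum_l\sigma\mu_l^{-\alpha/2}\int_0^t\ee^{-\lambda_l(t-t')}\dd w_l(t')\,e_l .
\end{equation}
Let $\Delta=1/N$, $t_i=i\Delta$, $\delta=1/M$ and $m=M^2$. The data are $X_{t_i}(\by)$
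for $0\le i\le N$ and $\by=(y,z)\in\delta\ZZ^2\cap D$.
We work under the following conditions, in which $C_0\ge1$ is fixed.
\begin{description}
\item[\textbf{[A1]}] $C_0^{-1}\le m/N\le C_0$.
\item[\textbf{[A2]}] $\theta$ lies in a compact set
$\Theta\subset\mathbb R^3\times(0,\infty)$ on which $\lambda_{(1,1)}>0$. Moreover,
$\alpha\in[\la,\ua]$, $\mu_0\in[\underline\mu,\infty)$ and $\sigma\in(0,\infty)$, where
$0<\la<\ua<\infty$ and $-2\pi^2<\underline\mu\le0$. The initial value is deterministic
with $\|\xi\|_{L^2(D)}\le C_0\sigma$.
\end{description}
The ratio $\tau=\theta_2\Delta/\delta^2$ then stays in a known compact interval
$\mathcal T\subset(0,\infty)$. We define
\begin{equation}\label{rate}
u=\frac{\mu_0\vee0}{m},\qquad L=L(u)=\log(16+u),\qquad
v_N(\mu_0)=\frac{(1+u)L}{\sqrt{mN\log L}} .
\end{equation}
Thus $\sqrt u$ is the mesh measured in correlation lengths. Note that $\log L>1$ and
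that $v_N$ is nondecreasing.

The constants in $\lesssim$, $\asymp$ and $\OO$ depend only on the fixed quantities in
[A1] and [A2], on $\mathcal T$, and on the taper $\chi$ below. All bounds are asserted
for $N$ above a threshold with the same dependence. In particular, nothing depends on
$\mu_0$ or $\sigma$.

\subsection{Lower bound for the damping parameter}
We write $\TV$ for the total variation distance.

\begin{thm}\label{th1}
Assume [A1] and [A2], and let $\xi=0$ and $\mu_0\le N^2$. For every
$\alpha'\in[\la,\ua]$ there are $\sigma'>0$ and $\mu_0'\ge\underline\mu$ such that the
laws of the data satisfy
\[
\TV\bigl(\PP_{\theta,\sigma,\alpha,\mu_0},\PP_{\theta,\sigma',\alpha',\mu_0'}\bigr)
\lesssim\frac{|\alpha'-\alpha|}{v_N(\mu_0)} .
\]
Moreover, $|\log(\sigma'/\sigma)|\lesssim|\alpha'-\alpha|\log N$, and $\mu_0'\le\mu_0$
if $\alpha'\le\alpha$.
\end{thm}

\subsection{An estimator attaining the bound}
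Fix $b\in(0,1/2)$ and a nonzero real function $\chi\in C_c^\infty((b,1-b)^2)$.
Let $\mathcal N=\ZZ\cap[N/2,3N/4]$. For $\omega\in(0,\pi)^2$ and $0\le j\le N/4$, we
define the tapered Fourier transform and its empirical autocovariance by
\[
F_i(\omega)=\delta\sum_{\by}\chi(\by)X_{t_i}(\by)\ee^{-\ii\omega\cdot\by/\delta},
\qquad
\widehat c_j(\omega)=\frac1{|\mathcal N|}\sum_{i\in\mathcal N}
\mathrm{Re}\bigl(F_i(\omega)\overline{F_{i+j}(\omega)}\bigr).
\]
We put $\widehat c_j=0$ for $j>N/4$. The theoretical counterpart, for
$\vartheta=(s,\tau,\alpha,u)$, is
\begin{equation}\label{cj}
c_j^\vartheta(\omega)=s\sum_{n\in\ZZ^2}q(x_n)\frac{\ee^{-\tau jx_n}}{x_n},\qquad
x_n=x_n(\omega)=|\omega+2\pi n|^2,\qquad
q(x)=\Bigl(\frac{u\vee1}{u+x}\Bigr)^\alpha .
\end{equation}
The true value of the amplitude $s$ is
\begin{equation}\label{amp}
s=s_0\,\delta^2\sum_\by\chi(\by)^2\ee^{-\kappa y-\eta z}\asymp s_0,\qquad
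s_0=\frac{\sigma^2}{2\theta_2(\mu_0\vee m)^\alpha}.
\end{equation}

For $u\ge1$ we have $q(x)=\EE[\ee^{-Vx}]$ with $V=G/u$, where $G$ has the gamma
distribution with shape $\alpha$ and scale $1$. We set
\begin{equation}\label{el}
\epsilon=\EE[V]=\frac\alpha u,\qquad
\ell=-\EE[\log V]=\log u-\psi(\alpha),\qquad
g(\alpha)=\log\alpha-\psi(\alpha),
\end{equation}
so that $g(\alpha)=\ell+\log\epsilon$. The function $g$ is familiar from the likelihood
equation for the shape of a gamma distribution. It is positive by Jensen's inequality,
and $g'<0$ because $\psi'(\alpha)=\sum_{k\ge0}(\alpha+k)^{-2}>1/\alpha$.
For large $u$ the difficult quantity is $\epsilon$, and we estimate it in two stages.

The first stage is a minimum contrast estimator. For a sequence
$\phi=(\phi_j)_{j\ge0}$ of functions on $\Omega=[1,2]^2$, let
\[
\|\phi\|_*=\sum_{j\ge0}\sum_{h\in\ZZ^2}2^{-j-|h|}
\biggl|\int_\Omega\phi_j(\omega)\cos(h\cdot\omega)\dd\omega\biggr| .
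\]
Let $\check\vartheta=(\check s,\check\tau,\check\alpha,\check u)$ be a measurable
minimizer of $\|\widehat c-c^\vartheta\|_*$ over
$[0,\infty)\times\mathcal T\times[\la,\ua]\times[0,N^2/m]$. It exists because the
contrast is continuous and tends to infinity with $s$, uniformly in the other
variables.

The second stage borrows from \cite{TKU24} the comparison of the meshes
$(\delta,\Delta)$ and $(2\delta,4\Delta)$. We take the difference of the two
covariances and average it over $P$ dyadic frequency bands. With
$\omega^\varsigma=(|\pi\varsigma_1-\omega_1/2|,|\pi\varsigma_2-\omega_2/2|)$, let
\[
Z_P(\phi)=\frac1P\sum_{p=1}^P\ \sum_{4^{p-1}\le j<4^p}\ \int_{[2^{-p},2^{1-p}]^2}
\biggl\{\frac14\sum_{\varsigma\in\{0,1\}^2}\phi_{4j}(\omega^\varsigma)
-\phi_j(\omega)\biggr\}\dd\omega .
\]
Put $\nu=4+2\ua$, $P(u)=\lceil(2\nu)^{-1}\log_2L(u)\rceil$ and $\check P=P(\check u)$.
The estimator is
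\begin{equation}\label{est}
\widetilde\alpha=\operatorname*{argmin}_{a\in[\la,\ua]}
\biggl|g(a)-g(\check\alpha)
-\log\frac{Z_{\check P}(\widehat c)}{Z_{\check P}(c^{\check\vartheta})}\biggr| .
\end{equation}
If the numerator or the denominator is not positive, we put
$\widetilde\alpha=\check\alpha$.

\begin{thm}\label{th2}
Under [A1] and [A2],
$\EE[(\widetilde\alpha-\alpha)^2]\lesssim v_N(\mu_0)^2\wedge1$.
\end{thm}

\begin{cor}\label{cor}
Assume [A1], and let $U=U_N\ge0$. With the infimum taken over all estimators, and the
supremum over all parameters and initial values that satisfy [A2] and $\mu_0\le U$,
\[
\inf_{\widehat a}\sup\EE[(\widehat a-\alpha)^2]\asymp v_N(U)^2\wedge1 .
\]
This risk is of order $1/(mN)$ if and only if $U=\OO(N)$. It tends to zero if and only
if
\[
U=o\biggl(\frac{N^2\sqrt{\log\log N}}{\log N}\biggr).
\]
\end{cor}

\begin{rmk}
\
\begin{enumerate}
\item[(1)] The lower bound holds even if $\theta$ and $\xi=0$ are known and the whole
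grid is used. The estimator $\widetilde\alpha$ uses only the sites in $(b,1-b)^2$ and
the times $t_i\ge1/2$, and it does not require $\alpha<2$.
\item[(2)] The lower bound needs $\sigma$ to be unknown. If $v_N(U)\log N\to0$, the last
sentence of Theorem \ref{th1} shows that it persists when $\sigma$ is confined to any
fixed open interval. For larger $U$, and in particular for the necessity of the
consistency threshold, we use the full range $\sigma\in(0,\infty)$ of \cite{TKU24}.
\end{enumerate}
\end{rmk}

\section{Examples}\label{sec3}
We first examine the estimator $\widehat\alpha$ of \cite{TKU24}. A triple increment is
obtained by differencing $X$ once in each of $t$, $y$ and $z$. Let $S$ be the average of
the squared triple increments over the cells of the grid in $[0,1]\times[b,1-b]^2$, and
let $S'$ be the same average for the meshes $(2\delta,4\Delta)$. Then
$\widehat\alpha=\log(S'/S)/\log4$. So that both grids fit, we take $M/2$, $bM/2$ and
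$N/4$ to be integers.

\begin{prop}\label{pr1}
Assume [A1]. Let $\theta_0=\theta_1=\eta_1=0$ and $\xi=0$, and fix $b$, $\theta_2>0$ and
$\alpha\in(0,2)$, on which the constants may depend. For arbitrary sequences
$\mu_0\ge0$ and $\sigma>0$,
\[
\widehat\alpha=\alpha-\beta+\OO_\PP\bigl(1/\sqrt{mN}\bigr),
\]
where $\beta=\beta(u,\tau)$ is deterministic, $\beta\asymp u\wedge1$, and
$\beta\to\alpha$ as $u\to\infty$.
\end{prop}

Table \ref{tab1} compares Proposition \ref{pr1} with Corollary \ref{cor}.

\begin{table}[h]
\caption{The estimator $\widehat\alpha$ at $\mu_0=N^p$, and the minimax rate over
$\mu_0\le N^p$.}
\label{tab1}
\begin{center}
\begin{tabular}{c|cc}
 & $\widehat\alpha$ & minimax rate, attained by $\widetilde\alpha$\\ \hline
$p=0$ & error $\OO_\PP(N^{-1})$ & $N^{-1}$\\
$0<p<1$ & error of order $N^{p-1}$ & $N^{-1}$\\
$p=1$ & inconsistent & $N^{-1}$\\
$1<p<2$ & $\widehat\alpha\to0$ in probability & $N^{p-2}\log N/\sqrt{\log\log N}$\\
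$p\ge2$ & $\widehat\alpha\to0$ in probability & $1$
\end{tabular}
\end{center}
\end{table}

The second example is a noise that is infinitely differentiable in space. Put
$\alpha_\pm=\alpha\pm(\alpha^2-\ee^{2\psi(\alpha)})^{1/2}>0$, and let
$\PP^{\mathrm{sm}}$ be the law of the data when $\mu_l^{-\alpha}$ in \eqref{QW} is
replaced by
\[
\tfrac12\mu_0^{-\alpha}
\bigl(\ee^{-\alpha_+\pi^2|l|^2/\mu_0}+\ee^{-\alpha_-\pi^2|l|^2/\mu_0}\bigr).
\]

\begin{prop}\label{pr2}
Under [A1] and [A2], if $\xi=0$ and $m\le\mu_0\le N^2$, then
$\TV(\PP_{\theta,\sigma,\alpha,\mu_0},\PP^{\mathrm{sm}})\lesssim N/(u^2L)$.
\end{prop}

Hence, for $\mu_0=N^p$ with $3/2\le p<2$, the damping parameter is estimable at a
polynomial rate, although asymptotically no test can distinguish the noise from a smooth
one. In this range the form of \eqref{QW} is an assumption that the data cannot confirm.

\section{Proofs}\label{sec4}
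For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and
inequalities refer to the positive semidefinite order. We use the following elementary
facts throughout. For $\omega\in(0,\pi)^2$ and $n\ne0$ we have
$\pi^2|n|^2\le x_n\lesssim|n|^2$. Moreover $q(x)\le1\vee x^{-\ua}$, and
$q(x)\asymp1\wedge((u\vee1)/x)^\alpha$ for $x\ge1$. Hence, for each fixed $n_0\ge1$,
\begin{equation}\label{logsum}
\sum_{|n|\ge n_0}q(x_n)/x_n\asymp L .
\end{equation}

\subsection{Aliasing}
We decouple the data by the discrete sine transform and then bound the Fisher
information of each coefficient. This is the route taken in one space dimension by
Hildebrandt and Trabs \cite{HT}.

For $k\in\{1,\dots,M-1\}^2$, let $\omega_k=\pi\delta k$ and
$f_k(\by)=2\delta\sin(\pi k_1y)\sin(\pi k_2z)$. The $f_k$ form an orthonormal basis of
the functions on $\delta\ZZ^2\cap D$. For $a>0$, let $B(a)$ be the $N\times N$
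covariance matrix
\[
B(a)_{i,i'}=\frac{\ee^{-\tau a|i-i'|}-\ee^{-\tau a(i+i')}}{a}.
\]
Summing its entries, or their squares, along rows gives
\begin{equation}\label{B}
\|B(a)\|\lesssim\frac1a+\frac1{a^2},\qquad
\|B(a)\|_F^2\lesssim\frac N{a^2}+\frac N{a^3},\qquad
\Bigl\|B(a)-\frac Ia\Bigr\|\lesssim\ee^{-\tau a}\quad(a\ge1).
\end{equation}
Let $\bar q(x)=((u\vee1)/(x+\mu_0\delta^2))^\alpha$, which equals $q(x)$ if $\mu_0\ge0$.

\begin{lem}\label{lem1}
On the grid,
$X_{t_i}-\EE[X_{t_i}]=\ee^{-(\kappa y+\eta z)/2}\sum_kY_{k,i}f_k$, where the vectors
$(Y_{k,i})_{i=1}^N$ are independent with laws $N(0,s_0\Sigma_k)$, and
\[
\Sigma_k=\sum_{n\in\ZZ^2}\bar q(x_n)B(a_n),\qquad
x_n=x_n(\omega_k),\quad a_n=x_n+\gamma\delta^2 .
\]
Here $a_n\asymp x_n$, $\bar q(x_n)\asymp q(x_n)$, and
\begin{equation}\label{Sig}
L\,I\lesssim\Sigma_k\lesssim(L+|\omega_k|^{-\nu})I .
\end{equation}
\end{lem}

\begin{proof}
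If $M$ divides $l_1$ or $l_2$, then $e_l$ vanishes on the grid. Otherwise
$l=(|k_1+2Mn_1|,|k_2+2Mn_2|)$ for a unique pair $(k,n)$, and on the grid
$e_l=\pm\delta^{-1}\ee^{-(\kappa y+\eta z)/2}f_k$. For this $l$ we have
$\mu_l=m(x_n+\mu_0\delta^2)$ and $\lambda_l=\theta_2ma_n$. The coefficient of $e_l$ in
the sum in \eqref{mild}, taken at $t_1,\dots,t_N$, therefore has covariance
$s_0\delta^2\bar q(x_n)B(a_n)$. This proves the representation.

The two comparisons hold because $x_n\ge2\pi^2\delta^2$, while $\gamma$ and
$\mu_0\wedge0$ stay in compact subsets of $(-2\pi^2,\infty)$. By \eqref{B}, there is a
fixed $n_0$ with $B(a_n)\ge I/(2a_n)$ for $|n|\ge n_0$. Now \eqref{Sig} follows from
\eqref{logsum} and \eqref{B}.
\end{proof}

The next lemma evaluates the white noise created by aliasing.

\begin{lem}\label{lem2}
There is a function $H$ on $(0,\pi)^2$ such that, for every positive random variable $V$
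with $\EE[V^2]+\EE|\log V|<\infty$,
\begin{equation}\label{nug}
\sum_n\frac{\EE[\ee^{-Vx_n}]}{x_n}=H(\omega)-\frac{\EE[\log V]}{4\pi}-R(\omega),
\qquad\sup_\omega|R(\omega)|\lesssim\EE[V^2].
\end{equation}
If $V=\epsilon G/\alpha$ as in \eqref{el}, and $R$ is regarded as a function of
$(\epsilon,\alpha)$, then $\epsilon|\pd_\epsilon R|+|\pd_\alpha R|\lesssim\epsilon^2$
uniformly in $\omega$.
\end{lem}

\begin{proof}
Let $K_t=\sum_n\ee^{-tx_n}$ and $\varrho_t=K_t-1/(4\pi t)$. By Poisson summation,
\[
\varrho_t=\frac1{4\pi t}\sum_{h\in\ZZ^2\setminus\{0\}}
\ee^{-|h|^2/(4t)}\cos(h\cdot\omega).
\]
This gives $|\varrho_t|\lesssim t$ for $t\le1$. The same bound holds for $t\ge1$, where
$K_t\lesssim1$. The left side of \eqref{nug} equals $\EE\int_V^\infty K_t\dd t$, so
\eqref{nug} holds with
\[
H=\int_1^\infty K_t\dd t+\int_0^1\varrho_t\dd t,\qquad
R=\EE\int_0^V\varrho_t\dd t .
\]
In the gamma case, $\epsilon\pd_\epsilon R=\EE[V\varrho_V]=\OO(\epsilon^2)$. The
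derivative $\pd_\alpha R$ is the expectation of $\int_0^V\varrho_t\dd t$ multiplied by
the score of the density of $G/\alpha$. It is $\OO(\epsilon^2)$ by the Cauchy--Schwarz
inequality.
\end{proof}

\subsection{Proofs of Theorem \ref{th1} and Proposition \ref{pr2}}
Consider a smooth curve of models along which $\theta$ and $s_0$ are constant and
$\xi=0$, and denote differentiation along the curve by a dot. By Lemma \ref{lem1}, the
Fisher information is
\[
\mathcal I=\frac12\sum_k\|\Sigma_k^{-1/2}\dot\Sigma_k\Sigma_k^{-1/2}\|_F^2 .
\]
The $L^1$-norm of the derivative of the density is at most $\sqrt{\mathcal I}$. Hence
the total variation distance between the end points is at most the integral of
$\sqrt{\mathcal I}$ along the curve.

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
We move the damping parameter from $\alpha$ to $\alpha'$, move $\mu_0$ as described
below, and adjust $\sigma$ so that $s_0$ stays constant. The assertions on $\sigma'$ and
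$\mu_0'$ will be immediate from the construction and \eqref{amp}. It remains to prove
$\mathcal I\lesssim v_N(\mu_0)^{-2}$. Put $u_*=\exp(\psi(\ua)-\psi(\la))$.

\textbf{Step 1:}
Let $u\le u_*$. We keep $\mu_0$ fixed. Then
$|\dot{\bar q}(x_n)|\lesssim\bar q(x_n)(1+|\log x_n|)$, and the terms $n\ne0$ of
$\dot\Sigma_k$ add up to a matrix of bounded norm. Since $\Sigma_k\gtrsim I$ and
$\Sigma_k\ge\bar q(x_0)B(a_0)$, we obtain
\[
\mathcal I\lesssim N\sum_k(1+\log^2|\omega_k|)\lesssim mN\asymp v_N(\mu_0)^{-2}.
\]

\textbf{Step 2:}
Let $u>u_*$. We move $\mu_0=mu$ so that $\ell=\log u-\psi(\alpha)$ stays constant. Along
this curve $u$ increases with $\alpha$, changes by at most the factor $u_*$, and
remains above $1$. Thus $\bar q(x)=q(x)=(1+x/u)^{-\alpha}$ and
\[
\dot q(x)=q(x)\Bigl\{\alpha\psi'(\alpha)\frac x{u+x}
-\log\Bigl(1+\frac xu\Bigr)\Bigr\},\qquad
|\dot q(x)|\lesssim\frac{q(x)x}u\wedge1 .
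\]
Write $\dot\Sigma_k=\dot q(x_0)B(a_0)+E_k$, where
\begin{equation}\label{Ek}
E_k=\sum_{n\ne0}\dot q(x_n)\Bigl(B(a_n)-\frac I{a_n}\Bigr)
+\biggl\{\sum_n\frac{\dot q(x_n)}{x_n}-\frac{\dot q(x_0)}{x_0}
-\gamma\delta^2\sum_{n\ne0}\frac{\dot q(x_n)}{a_nx_n}\biggr\}I .
\end{equation}
The first sum has norm $\OO(1/u)$ by \eqref{B}. Since $\dot\ell=0$ and
$\dot\epsilon=g'(\alpha)\epsilon$, Lemma \ref{lem2} shows that the first term in the
braces equals $-\dot R=\OO(u^{-2})$. The second term is $\OO(1/u)$. The third is
$\OO(\delta^2L/u)$, and $\delta^2L\lesssim1$ because $\mu_0\le N^2$. Hence
$\|E_k\|\lesssim1/u$, and by \eqref{Sig},
\[
\|\Sigma_k^{-1/2}E_k\Sigma_k^{-1/2}\|_F^2\lesssim\frac N{u^2L^2}.
\]

\textbf{Step 3:}
We bound the remaining term in two ways. The first uses $\Sigma_k\ge q(x_0)B(a_0)$. The
second uses $\Sigma_k\gtrsim LI$ and $\|B(a_0)\|_F^2\lesssim Nx_0^{-3}$. Together they
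give
\[
\|\Sigma_k^{-1/2}\dot q(x_0)B(a_0)\Sigma_k^{-1/2}\|_F^2
\lesssim\frac N{u^2}\Bigl(x_0^2\wedge\frac1{L^2x_0}\Bigr)
\le\frac{2N}{u^2L^2}\cdot\frac1{x_0+L^{-2/3}} .
\]
The right side decreases in $x_0=|\omega_k|^2$, so its sum over $k$ is bounded by the
corresponding integral. Therefore
\[
\mathcal I\lesssim\frac{mN}{u^2L^2}
\biggl(1+\int_{(0,\pi)^2}\frac{\dd\omega}{|\omega|^2+L^{-2/3}}\biggr)
\lesssim\frac{mN\log L}{u^2L^2}\asymp v_N(\mu_0)^{-2}. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{pr2}}]
Under $\PP^{\mathrm{sm}}$, the representation in Lemma \ref{lem1} holds with $\bar q$
replaced by $q^{\mathrm{sm}}(x)=\EE[\ee^{-V'x}]$, where $V'$ takes the values
$\alpha_\pm/u$ with equal probabilities. By construction, $\EE[V']=\epsilon$ and
$-\EE[\log V']=\ell$. Join $q$ to $q^{\mathrm{sm}}$ by a line segment. As
$q^{\mathrm{sm}}(x)\ge\ee^{-2\ua x/u}$, the bound $\Sigma_k\gtrsim LI$ holds along the
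segment.

Equality of the means gives $|\dot q(x)|\lesssim(x/u)^2\wedge1$. Equality of the
logarithmic means and \eqref{nug} give $\sum_n\dot q(x_n)/x_n=\OO(u^{-2})$. The last term
in the braces of \eqref{Ek} is $\OO(\delta^2/u)=\OO(u^{-2})$, since $u\lesssim m$. By
\eqref{B}, the other terms of $\dot\Sigma_k$, including $\dot q(x_0)B(a_0)$, also have
norm $\OO(u^{-2})$. Hence $\mathcal I\lesssim mN/(u^4L^2)$.
\end{proof}

\subsection{Proofs of Theorem \ref{th2} and Corollary \ref{cor}}
We first bound linear functionals of $\widehat c$. It is essential that the bias, which
is the second term below, carries no factor $L$.

\begin{lem}\label{lem3}
Let $\mu_0\le N^2$ and $\sqrt\delta\le\rho\le1$, and let $\vartheta$ be the true value.
For bounded measurable real functions $W_j$, $0\le j\le N/4$, on
$\Omega_\rho=[\rho,\pi-\rho]^2$,
\[
\biggl\|\sum_j\int_{\Omega_\rho}W_j(\widehat c_j-c_j^\vartheta)\dd\omega
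\biggr\|_{L^2(\PP)}
\lesssim\frac sN\biggl\{(L+\rho^{-\nu})\Bigl(\sum_j\|W_j\|_{L^2}^2\Bigr)^{1/2}
+\rho^{-\nu}\sum_j\|W_j\|_{L^1}\biggr\}.
\]
\end{lem}

\begin{proof}
Multiplying $X$ by a constant, we may take $s_0=1$. Then $s\asymp1$ and
$\|\xi\|_{L^2(D)}\lesssim\sigma\lesssim N^{\ua}$. Call a quantity \emph{negligible} if
it is $\OO(N^{-p})$ in $L^4(\PP)$ for every fixed $p$.

\textbf{Step 1:}
We localize in frequency. Put $\widetilde\chi=\chi\ee^{-(\kappa y+\eta z)/2}$ and
$\Psi(\omega)=\delta^2\sum_\by\widetilde\chi(\by)\ee^{-\ii\omega\cdot\by/\delta}$.
By Poisson summation, for every fixed $p$,
\begin{equation}\label{decay}
|\Psi(\omega)|\lesssim\bigl(1+M\operatorname{dist}(\omega,2\pi\ZZ^2)\bigr)^{-p}.
\end{equation}
Let $\omega\in\Omega_\rho$ and $i\ge N/2$, and note that $M\rho\ge\sqrt M$. Every
spatial derivative of $\ee^{-t_iA_\theta}\xi$ is $\OO(N^{\ua})$, so the same argument
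shows that $\EE[F_i(\omega)]$ is negligible. Expanding the sines in $f_k$, we have
\[
F_i(\omega)-\EE[F_i(\omega)]=-\frac12\sum_kY_{k,i}\sum_{\varsigma\in\{\pm1\}^2}
\varsigma_1\varsigma_2\,
\Psi\bigl(\omega-\pi\delta(\varsigma_1k_1,\varsigma_2k_2)\bigr).
\]
If $\varsigma\ne(1,1)$, the argument of $\Psi$ is at distance at least $\rho$ from
$2\pi\ZZ^2$. The variances of the $Y_{k,i}$ are polynomially bounded in $N$ by
\eqref{Sig}. So the terms with $\varsigma\ne(1,1)$ or $|\omega_k-\omega|>\rho/2$ are
uniformly negligible, and up to a negligible error,
\begin{equation}\label{loc}
F_i(\omega)=-\frac12\sum_{k:|\omega_k-\omega|\le\rho/2}\Psi(\omega-\omega_k)Y_{k,i}.
\end{equation}

\textbf{Step 2:}
We bound the bias. Write $c_j=c_j^\vartheta/s$. Let $k$ be as in \eqref{loc} and
$i\in\mathcal N$. Since $2i+j\ge N$, the second exponential in $B(a_n)_{i,i+j}$ makes a
negligible contribution to $(\Sigma_k)_{i,i+j}$. Also
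$|\bar q(x_n)-q(x_n)|\lesssim\delta^2q(x_n)/x_n$ and
$|\pd_a(\ee^{-\tau ja}/a)|\le a^{-2}$. As $\sum_nq(x_n)x_n^{-2}\lesssim\rho^{-\nu}$, we get
\begin{equation}\label{mean}
\EE[\widehat c_j(\omega)]=\sum_{k:|\omega_k-\omega|\le\rho/2}p_k\,c_j(\omega_k)
+\OO(\delta^2\rho^{-\nu}),\qquad p_k=\tfrac14|\Psi(\omega-\omega_k)|^2 .
\end{equation}
The function $|\Psi|^2$ is an even trigonometric polynomial of degree less than $M$ in
each variable, with mean $\delta^2s$. The average of a trigonometric polynomial of degree
less than $2M$ over a translate of $\pi\delta\ZZ^2/2\pi\ZZ^2$ equals its mean. Together
with \eqref{decay}, this gives, up to negligible errors,
\[
\sum_kp_k=s,\qquad\sum_kp_k\sin(\omega_k-\omega)=0,\qquad
\sum_kp_k|\omega_k-\omega|^2\lesssim\delta^2 ,
\]
where $k$ ranges as in \eqref{mean} and the sine acts on each coordinate.

The $\omega$-derivatives of order $r\in\{1,2\}$ of the $n$th term of $c_j$ are
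$\OO(q(x_n)x_n^{-1-r/2})$, uniformly in $j$ and $u$. On $\Omega_{\rho/2}$ these bounds
sum to $\OO(\rho^{-\nu})$. Hence
\[
c_j(\omega_k)=c_j(\omega)+\nabla c_j(\omega)\cdot\sin(\omega_k-\omega)
+\OO(\rho^{-\nu}|\omega_k-\omega|^2).
\]
Inserting this in \eqref{mean} yields
$\EE[\widehat c_j(\omega)]-c_j^\vartheta(\omega)=\OO(\rho^{-\nu}/N)$.

\textbf{Step 3:}
We bound the variance. Remove from $X$ its mean and the terms with $|\omega_k|<\rho/2$.
By Step 1, this changes the functional by a negligible multiple of
$\sum_j\|W_j\|_{L^1}\lesssim(N\sum_j\|W_j\|_{L^2}^2)^{1/2}$. What remains is a quadratic
form in the centered Gaussian vector
\[
\Bigl(\widetilde\chi(\by)\sum_{k:|\omega_k|\ge\rho/2}Y_{k,i}f_k(\by)\Bigr)_{i,\by},
\]
whose covariance matrix $\mathcal C$ satisfies $\|\mathcal C\|\lesssim L+\rho^{-\nu}$ by
\eqref{Sig}. For $i\in\mathcal N$, the matrix $\mathcal Q$ of the form has the entry
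\[
\frac{\delta^2}{|\mathcal N|}\int W_j(\omega)
\cos\bigl(\omega\cdot(\by-\by')/\delta\bigr)\dd\omega
\]
at position $((i,\by),(i+j,\by'))$, and its other entries vanish. By Parseval's identity,
$\|\mathcal Q\|_F^2\lesssim(mN)^{-1}\sum_j\|W_j\|_{L^2}^2$. The variance of the form is
at most $2\|\mathcal C\|^2\|\mathcal Q\|_F^2$, which completes the proof.
\end{proof}

The next lemma is a deterministic stability estimate for the map
$\vartheta\mapsto c^\vartheta$, uniform over all $u\ge0$. Primed quantities refer to
$\vartheta'$.

\begin{lem}\label{lem4}
There are constants $u_1\ge1$ and $d_0>0$ with the following property. Let
$\vartheta,\vartheta'\in[0,\infty)\times\mathcal T\times[\la,\ua]\times[0,\infty)$, with
$s>0$ and $d=\|c^{\vartheta'}-c^\vartheta\|_*/s\le d_0$. Then $s'\asymp s$ and
$|s'/s-1|+|\tau'-\tau|\lesssim d$. Moreover:
\begin{enumerate}
\item[(a)] if $u\le2u_1$, then $u'\le4u_1$ and $|\alpha'-\alpha|+|u'-u|\lesssim d$;
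\item[(b)] if $u>2u_1$, then $u'\ge u_1$,
$|\epsilon'-\epsilon|+\epsilon|\alpha'-\alpha|\lesssim d$ and $|\ell'-\ell|\lesssim Ld$.
\end{enumerate}
\end{lem}

\begin{proof}
We may take $s=1$. Let $\|\cdot\|_+\le\|\cdot\|_*$ be obtained by omitting $j=0$. It is
a norm on uniformly bounded sequences $(\phi_j)_{j\ge1}$ in $C(\Omega)$, because its
integrals are, up to a constant, the Fourier coefficients of the even extensions of
$\phi_j1_\Omega$. We use the following standard consequence of compactness. An injective
$C^1$ map from a compact box into a normed space, with injective derivative everywhere,
has a Lipschitz inverse.

\textbf{Step 1:}
We separate the two cases. For $j\ge1$, $c_j^\vartheta$ extends continuously to
$u=\infty$, where $q\equiv1$. By compactness, $\|c^\vartheta\|_+\asymp1$ and
$\|c^{\vartheta'}\|_+\asymp s'$. So there is a constant $C_1$ such that
$s'\in[1/C_1,C_1]$ for all sufficiently small $d$.

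On $\Omega$ we have $x_0\le8<\pi^2\le x_n$ for $n\ne0$. As $j\to\infty$, the terms
$n\ne0$ in \eqref{cj} and their derivatives in the parameters are therefore
exponentially small relative to the term $n=0$. In particular,
\[
j^{-1}\log c_j^\vartheta\to-\tau x_0,\qquad
x_0\ee^{\tau jx_0}c_j^\vartheta\to sq(x_0).
\]
Since $-(\log q)'(x)=\alpha/(u+x)$, the sequence $(c_j^\vartheta)_{j\ge1}$ determines
$\tau$, $s$ and $u\in[0,\infty]$, and also $\alpha$ if $u<\infty$. By compactness, for
any given $u_1$ we can choose $d_0$ so small that $u\le2u_1$ implies $u'\le4u_1$, and
$u>2u_1$ implies $u'\ge u_1$. We fix $u_1$ in Steps 3 and 4, whose constants depend
neither on $u_1$ nor on $d_0$.

\textbf{Step 2:}
We prove (a). On $u\le4u_1$, replace $s$ by $\bar s=s(u\vee1)^\alpha$, which is a
bi-Lipschitz change of parameters. The map
$(\bar s,\tau,\alpha,u)\mapsto(c_j^\vartheta)_{j\ge1}$ is $C^1$ and injective. Its
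derivative in a direction $(z_1,z_2,z_3,z_4)$, divided by the term $n=0$ of
$c_j^\vartheta$, equals
\[
\frac{z_1}{\bar s}-z_2jx_0-z_3\log(u+x_0)-\frac{z_4\alpha}{u+x_0}+o(1)
\qquad(j\to\infty).
\]
If this vanishes for all $j$ and all $\omega\in\Omega$, then $z_2=0$. Next
$z_1=z_3=z_4=0$, because $1$, $\log(u+x)$ and $1/(u+x)$ are linearly independent on
$[2,8]$. So the inverse map is Lipschitz.

\textbf{Step 3:}
Let $u,u'\ge u_1$, and use the parameters $(s,\tau,\epsilon,\alpha)$. Define
\[
\Phi_j(s,\tau,\epsilon)=s\sum_n\frac{\ee^{-(\tau j+\epsilon)x_n}}{x_n},\qquad j\ge1,
\]
on $[1/C_1,C_1]\times\mathcal T\times[0,\ua]$. As in Steps 1 and 2, $\Phi$ is injective
with injective derivative, the relevant expression now being $z_1/s-z_2jx_0-z_3x_0$.
Thus $\Phi$ has a Lipschitz inverse.

The difference $c_j^\vartheta-\Phi_j$ is given by the series in \eqref{cj} with $q$
replaced by $r(x)=(1+\epsilon x/\alpha)^{-\alpha}-\ee^{-\epsilon x}$. Taylor's formula
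gives
\[
|r|+|\pd_\alpha r|\lesssim\epsilon^2x^2,\qquad|\pd_\epsilon r|\lesssim\epsilon x^2 .
\]
Let $d_1=|s'-1|+|\tau'-\tau|+|\epsilon'-\epsilon|$. In $c^\vartheta-\Phi$, change first
$\alpha$ and then $(s,\tau,\epsilon)$. Since $\epsilon,\epsilon'\le\ua/u_1$, we obtain
$d_1\lesssim d+\epsilon^2|\alpha'-\alpha|+d_1/u_1$. For large $u_1$ this gives
\begin{equation}\label{d1}
d_1\lesssim d_2:=d+\epsilon^2|\alpha'-\alpha| .
\end{equation}

\textbf{Step 4:}
We now use the lag $j=0$. By Lemma \ref{lem2},
\[
c_0^{\vartheta'}-c_0^\vartheta
=s'\Bigl(\frac{\ell'-\ell}{4\pi}-R'+R\Bigr)+(s'-1)c_0^\vartheta ,
\qquad|R'-R|\lesssim\epsilon^2|\alpha'-\alpha|+|\epsilon'-\epsilon| .
\]
The integral of the left side over $\Omega$ is at most $d$ in absolute value, and
$c_0^\vartheta\lesssim L$ on $\Omega$. Hence $|\ell'-\ell|\lesssim Ld_2$. Next,
\[
|\alpha'-\alpha|\lesssim|\ell'-\ell|+|\epsilon'-\epsilon|/\epsilon .
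\]
Indeed, this follows from $g(\alpha)=\ell+\log\epsilon$ and $|g'|\gtrsim1$ if
$|\epsilon'-\epsilon|\le\epsilon/2$, and from the boundedness of $[\la,\ua]$ otherwise.
Since $L\lesssim1/\epsilon$, we conclude that
\[
|\alpha'-\alpha|\lesssim d_2/\epsilon=d/\epsilon+\epsilon|\alpha'-\alpha| .
\]
For large $u_1$ the last term can be absorbed. Thus $\epsilon|\alpha'-\alpha|\lesssim d$
and $d_2\lesssim d$. With \eqref{d1}, this proves the remaining assertions.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
Write $v=v_N(\mu_0)$. The error $|\widetilde\alpha-\alpha|$ is bounded, and
$v_N(N^2)\ge1$ for large $N$. It therefore suffices to prove the bound $v^2$ for
$\mu_0\le N^2$.

\textbf{Step 1:}
We control the first stage. Let $d=\|c^{\check\vartheta}-c^\vartheta\|_*/s$. The true
value $\vartheta$ is admissible in the minimization, so
$d\le2\|\widehat c-c^\vartheta\|_*/s$. Apply Lemma \ref{lem3} with $\rho=1$ to each term
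of this norm with $j\le N/4$. The other terms contribute $\OO(2^{-N/4})$ to $d$. By
Minkowski's inequality, $\EE[d^2]\lesssim L^2/N^2$. Since $L\sqrt{\log L}\lesssim1+u$,
\begin{equation}\label{pilot}
\EE[(Ld)^2]\lesssim v^2 .
\end{equation}
On $\{Ld\le d_0\}$, Lemma \ref{lem4} gives $|L(\check u)-L(u)|\lesssim1$. On this event
$\check P$ thus lies in the deterministic set $\mathcal P=\{P\ge1:|P-P(u)|\le C_2\}$ for
some constant $C_2$. Every $P\in\mathcal P$ satisfies $P\asymp\log L$ and
$2^{\nu P}\asymp\sqrt L$.

\textbf{Step 2:}
We compute $Z_P(c^\vartheta)$. As $(n,\varsigma)$ varies, the numbers
$x_n(\omega^\varsigma)$ run exactly through the numbers $x_{n'}(\omega)/4$,
$n'\in\ZZ^2$. Hence
\begin{equation}\label{two}
\frac14\sum_\varsigma c_{4j}^\vartheta(\omega^\varsigma)-c_j^\vartheta(\omega)
=s\sum_n\frac{q(x_n/4)-q(x_n)}{x_n}\ee^{-\tau jx_n}>0 .
\end{equation}
If $u\le2u_1$, then $\mathcal P$ is bounded. For bounded $P$, $Z_P(c^\vartheta)/s$ is a
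positive Lipschitz function of $(\tau,\alpha,u)$ on the compact set where $u\le4u_1$.

For $u\ge1$ we have
\[
\frac{q(x/4)-q(x)}x=\epsilon\varphi(x),\qquad
\varphi(x)=\int_{1/4}^1\Bigl(1+\frac{t\epsilon x}\alpha\Bigr)^{-\alpha-1}\dd t .
\]
For $\epsilon\le\ua$ we have $0<\varphi\le1$, $\varphi\gtrsim1$ on $[0,2]$,
$|\pd_\epsilon\varphi|\lesssim x$ and $|\pd_\alpha\varphi|\lesssim\epsilon x$. In the
$p$th term of $Z_P$, the number of lags multiplied by the area of the square is $3/4$.
On that square $x_0\le2$ and $1/2\le jx_0\le8$, so that
$\sum_n(1+jx_n)\ee^{-\tau jx_n}\asymp\ee^{-\tau jx_0}\asymp1$. Therefore, uniformly
in $P$,
\begin{equation}\label{Lam}
\begin{gathered}
Z_P(c^\vartheta)=s\epsilon\Lambda_P(\tau,\epsilon,\alpha),\\
\Lambda_P\asymp1,\qquad|\pd_\tau\Lambda_P|+|\pd_\epsilon\Lambda_P|\lesssim1,\qquad
|\pd_\alpha\Lambda_P|\lesssim\epsilon .
\end{gathered}
\end{equation}
In all cases, $Z_P(c^\vartheta)\asymp s/(1+u)$ for $P\in\mathcal P$.

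\textbf{Step 3:}
We control $Z_P(\widehat c)$. Let $P\in\mathcal P$ and $\rho=2^{-P-1}$. Since
$L\lesssim\log N$, we have $\rho\ge\sqrt\delta$ and $4^{P+1}\le N/4$ for large $N$. After
the substitutions $\omega\mapsto\omega^\varsigma$, the functional $Z_P$ takes the form in
Lemma \ref{lem3}. Its weight $(j,\omega)\mapsto W_j(\omega)$ is a sum of five terms. Each
is $\pm1/P$ times the indicator of a set whose measure, counting times Lebesgue, is at
most $P$. Thus $\sum_j\|W_j\|_{L^1}\lesssim1$ and $\sum_j\|W_j\|_{L^2}^2\lesssim1/P$, and
\[
\|Z_P(\widehat c)-Z_P(c^\vartheta)\|_{L^2(\PP)}
\lesssim\frac sN\Bigl(\frac L{\sqrt P}+\sqrt L\Bigr)
\lesssim\frac{sL}{N\sqrt{\log L}} .
\]
The set $\mathcal P$ has a bounded number of elements, so
\begin{equation}\label{zeta}
\EE[\zeta^2]\lesssim v^2,\qquad
\zeta:=\max_{P\in\mathcal P}\biggl|\frac{Z_P(\widehat c)}{Z_P(c^\vartheta)}-1\biggr| .
\end{equation}

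\textbf{Step 4:}
Let $\mathcal E=\{Ld\le d_0,\ \zeta\le1/2\}$. By \eqref{pilot}, \eqref{zeta} and
Markov's inequality, $\PP(\mathcal E^c)\lesssim v^2$. On $\mathcal E$, both terms of the
ratio in \eqref{est} are positive. Since $g(\widetilde\alpha)$ is a projection onto an
interval that contains $g(\alpha)$, and $|g'|\gtrsim1$,
\[
|\widetilde\alpha-\alpha|\lesssim\zeta+|J|,\qquad
J=g(\check\alpha)-g(\alpha)
+\log\frac{Z_{\check P}(c^\vartheta)}{Z_{\check P}(c^{\check\vartheta})}.
\]
In case (a) of Lemma \ref{lem4}, Step 2 gives $|J|\lesssim d$. In case (b), the terms
$\log\epsilon$ and $\log\check\epsilon$ cancel by \eqref{el} and \eqref{Lam}, and
\[
J=\check\ell-\ell+\log\frac s{\check s}
+\log\frac{\Lambda_{\check P}(\tau,\epsilon,\alpha)}
{\Lambda_{\check P}(\check\tau,\check\epsilon,\check\alpha)}=\OO(Ld).
\]
Hence $\EE[(\widetilde\alpha-\alpha)^2]
\lesssim\EE[\zeta^2]+\EE[(Ld)^2]+\PP(\mathcal E^c)\lesssim v^2$.
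\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The upper bound follows from Theorem \ref{th2}, because $v_N$ is nondecreasing. For the
lower bound, take $\xi=0$, $\mu_0=U\wedge N^2$ and $\alpha=\ua$. Since $v_N(N^2)\ge1$, we
have $v_N(\mu_0)\ge v_N(U)\wedge1$. Put $\alpha'=\ua-c(v_N(U)\wedge1)$. For a small
constant $c>0$, Theorem \ref{th1} provides a second admissible parameter with damping
$\alpha'$ and $\TV\le1/2$. By Le Cam's two-point argument
\cite[Theorem 2.2]{Tsybakov}, any estimator has mean squared error at least
$(\alpha-\alpha')^2(1-\TV)/8$ at one of the two points.

The statement on the parametric rate is immediate from \eqref{rate}. For the last
statement, both $v_N(U)$ and $U\log N/(N^2\sqrt{\log\log N})$ tend to zero uniformly for
$U\le N^{3/2}$, and both tend to infinity for $U\ge N^2$. In between they have the same
order, since $L\asymp\log N$.
\end{proof}

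\subsection{Proof of Proposition \ref{pr1}}
\begin{proof}[\textbf{Proof}]
For $\omega\in\mathbb R^2$, define
\[
\mathfrak w(\omega)=\frac{1-\ee^{-\tau|\omega|^2}}{|\omega|^2}
\sin^2\frac{\omega_1}2\sin^2\frac{\omega_2}2,\qquad
f(\omega)=q(|\omega|^2)\mathfrak w(\omega),\qquad
\mathcal V(u)=\int\frac{\mathfrak w(\omega)\dd\omega}{(u+|\omega|^2)^\alpha}.
\]
As in \eqref{logsum}, $\int f=(u\vee1)^\alpha\mathcal V(u)\asymp L$.

\textbf{Step 1:}
We compute $\EE[S]$. With $a=\ee^{-\lambda_l\Delta}$, the $i$th time increment of the
coefficient of $e_l$ has variance
$\sigma^2\mu_l^{-\alpha}\lambda_l^{-1}(1-a)\{1-\frac12(1-a)a^{2i-2}\}$. The average of
the braces over $i$ lies in $[1-1/N,1]$. So for a cell with center $(\bar y,\bar z)$, the
time average of the expected squared triple increment is
\begin{equation}\label{cell}
(1+\OO(1/N))\,8s_0\delta^2\sum_{l\in\ZZ^2}f(\pi\delta l)
(1+\cos2\pi l_1\bar y)(1+\cos2\pi l_2\bar z).
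\end{equation}
The Fourier transform of $f$ satisfies $|\widehat f(w)|\lesssim|w|^{2\alpha-6}$ for
$|w|\ge3$, uniformly in $u$. To see this, split $f$ by a smooth cutoff. Near the origin,
the derivatives of order $r$ are $\OO(|\omega|^{4-2\alpha-r})$. The dyadic piece at scale
$2^{-p}$ then has transform $\OO(2^{-p(6-2\alpha)}(1+2^{-p}|w|)^{-6})$, and we sum over
$p$. Away from the origin, $f$ is a trigonometric polynomial of degree one in each
variable multiplied by an integrable function whose sixth derivatives are
$\OO(|\omega|^{-8})$. This part has transform $\OO(|w|^{-6})$.

Since $6-2\alpha>2$ and $\bar y,\bar z\in[b,1-b]$, Poisson summation shows that the sum
in \eqref{cell} is $(\pi\delta)^{-2}(\int f+\OO(\delta^2))$. Hence
$\EE[S]=8\pi^{-2}s_0(1+\OO(1/N))\int f$.

\textbf{Step 2:}
We bound the variance. In the notation of Lemma \ref{lem1}, with $Y_{k,0}=0$, the triple
increment equals
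\[
\sum_k4\sin\frac{\pi\delta k_1}2\sin\frac{\pi\delta k_2}2\,(Y_{k,i}-Y_{k,i-1})
\cdot2\delta\cos(\pi k_1\bar y)\cos(\pi k_2\bar z).
\]
The last factors are orthonormal over all the cell centers in $D$. A vector with law
$N(0,B(x))$ is a first order autoregression started at zero, with coefficient
$\ee^{-\tau x}$ and innovation variance $(1-\ee^{-2\tau x})/x$. Its increments arise from
the innovations by a filter of $\ell^1$-norm at most $2$. The covariance matrix of the
triple increments therefore has norm at most a constant times
\[
s_0\max_k|\omega_k|^4\sum_nq(x_n)(1\wedge x_n^{-1})\lesssim s_0L ,
\]
where we used $\alpha<2$. So $\mathrm{Var}[S]\lesssim s_0^2L^2/(mN)$, and with Step 1,
\[
S=\frac{4\sigma^2}{\pi^2\theta_2}\,\delta^{2\alpha}\,\mathcal V(u)
\bigl(1+\OO_\PP(1/N)\bigr).
\]
The same formula holds for $S'$ with $(\delta,u)$ replaced by $(2\delta,4u)$ and the same
$\tau$. This gives the expansion of $\widehat\alpha$ with
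$\beta=\log(\mathcal V(u)/\mathcal V(4u))/\log4$.

\textbf{Step 3:}
We examine $\beta$. Since $\alpha<2$, both $\mathcal V$ and $-\mathcal V'$ are bounded
and bounded away from zero on bounded subsets of $[0,\infty)$. So $\beta\asymp u$ on such
sets. For $u\ge1$, Frullani's integral gives
\[
0\le(4u)^\alpha\mathcal V(4u)-u^\alpha\mathcal V(u)
\le\pi\int_0^\infty\frac{q(x/4)-q(x)}x\dd x=\pi\log4 .
\]
As $u^\alpha\mathcal V(u)\asymp L$, it follows that $\beta=\alpha+\OO(1/L)$, uniformly in
$\tau$.
\end{proof}

\end{document}
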